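# On the number of splittings needed in uniqueness theorems for Tsallis entropy and Tsallis relative entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *S. Furuichi, IEEE Trans. Inform. Theory, Vol. 51, pp. 3638–3645 (2005)*, Tsallis entropy was characterized without Khinchin's maximality condition, and Tsallis relative entropy without Hobson's monotonicity condition. The present paper determines the cost of these simplifications when additivity is imposed only for a prescribed family of splittings of an outcome. The results hold for every fixed $q>0$, including Shannon's case $q=1$.

*Number*: For nonnegative, continuous and expandable functions with maximality, two splittings can determine Tsallis entropy up to a factor, and one cannot. Without maximality no finite family does so, even under symmetry. The proof uses the finiteness theorem for unit equations.

*Size*: In the generalized Faddeev axiom with expandability, every set of splitting ratios of positive Lebesgue measure suffices. For every gauge $h$ with $h(t)/t\to\infty$ as $t\to0$, some compact set of positive $h$-Hausdorff measure does not.

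*Relative entropy*: For continuous symmetric functions that vanish on the diagonal, with strictly positive reference distributions, four splittings suffice under Hobson's monotonicity. No finite family suffices without it.

## I. Introduction

The uniqueness theorems of Shannon [1], Khinchin [2] and Faddeev [3] rest on an additivity rule, which prescribes the change of entropy when an outcome is split. Suyari [4] extended the Shannon–Khinchin axiom to Tsallis entropy. Furuichi [5] showed that this extension is equivalent to a generalized Faddeev axiom, which uses only binary splittings and has no maximality condition. He also characterized Tsallis relative entropy by a version of Hobson's axiom [6] from which monotonicity is omitted.

Many refinements concern the conditions that accompany additivity. For $q=1$, Tverberg [7] and Lee [8] weakened continuity to integrability and to measurability. For $q\ne1$, Daróczy [9] needed no regularity, and Jäckle and Keller [10] showed that full additivity alone suffices for $q\neq1,2$. For $q\ne1$, Leinster [11] needed only symmetry and additivity on product distributions, for both entropy and relative entropy. All of these theorems use every splitting ratio.

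The closest work that uses only a few splittings is by Bom and Bessa [12]. They consider continuous trace-form entropies $\sum_i g(x_i)$ that are unbounded above. They show that two uniform refinements of multiplicatively independent sizes single out Tsallis entropy with $q\le1$, and that one does not. Their refinement law is not prescribed in advance. Here the law is prescribed, but no trace form is assumed.

The present paper asks how far the family of splittings in [5] can be reduced. The two equivalent axioms give different answers. The Shannon–Khinchin axiom needs exactly two splittings. The Faddeev axiom needs infinitely many, even when it is strengthened by expandability and by continuity on every simplex. The obstruction is arithmetic, and the counterexamples come from the finiteness theorem for linear equations in multiplicative groups [13]. We also show that positive Lebesgue measure is a sufficient condition on the set of ratios in the Faddeev axiom, and that it is sharp on the scale of Hausdorff measures.

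Sections II and III fix the notation and the axioms. Sections IV and V treat the restricted Shannon–Khinchin and Faddeev axioms. Section VI concerns the size of the set of ratios, and Section VII concerns relative entropy.

## II. Tsallis entropy and Tsallis relative entropy

Throughout, $q>0$ is fixed and $\ln_q t=\int_1^t s^{-q}ds$. Let $\Delta_n$ be the closed probability simplex with $n$ entries, let $\Delta=\bigcup_{n\ge1}\Delta_n$, and let $U_n=(1/n,\dots,1/n)$.

**Definition II.1** For $x,A,B\in\Delta_n$, where $B$ has positive entries, Tsallis entropy and Tsallis relative entropy are
$$S_q(x)=\sum_{x_i>0}x_i\ln_q\frac1{x_i},\qquad D_q(A|B)=-\sum_{a_i>0}a_i\ln_q\frac{b_i}{a_i}.$$

Both functions are continuous, symmetric and nonnegative. The maximum of $S_q$ on $\Delta_n$ is $S_q(U_n)=\ln_q n$, and $D_q(A|B)=0$ only for $A=B$.

**Definition II.2** The *splitting* of the $i$-th entry of $x\in\Delta_n$ by $c\in\Delta_m$ is
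$$x\circ_i c=(x_1,\dots,x_{i-1},\,x_ic_1,\dots,x_ic_m,\,x_{i+1},\dots,x_n).$$

A direct calculation shows that $S=S_q$ and $D=D_q$ satisfy
$$S(x\circ_i c)=S(x)+x_i^qS(c),\tag{1}$$
$$D(A\circ_i c\,|\,B\circ_i d)=D(A|B)+a_i^qb_i^{1-q}D(c|d).\tag{2}$$

## III. Review of the axioms and their restricted forms

We keep the labels of [5] for the following conditions on $S:\Delta\to[0,\infty)$.

- (G1) *Continuity*: $S$ is continuous on every $\Delta_n$.
- (G2) *Maximality*: $S(U_n)=\max_{\Delta_n}S>0$ for $n\ge2$.
- (G4) *Expandability*: $S(x,0)=S(x)$.
- (F1) *Binary continuity*: $S$ is continuous and not identically zero on $\Delta_2$.
- (F2) *Symmetry*: $S$ is invariant under permutations.

We call $S$ *additive for $c$* if Eq. (1) holds for all $n\ge1$, all $x\in\Delta_n$ and all $i$. The case $n=1$ gives $S(1)=0$. Condition (G3) of [5] amounts to additivity for all $c\in\Delta$. Under (F2) and (G4), condition (F3) of [5] amounts to additivity for all $c\in\Delta_2$.

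**Theorem III.1 (Furuichi [5, Theorem V.2]; see also [3], [9])** If $S:\Delta\to[0,\infty)$ satisfies (F1) and (F2) and is additive for every $c\in\Delta_2$, then $S=\lambda S_q$ with $\lambda>0$.

Now let $\mathcal C\subset\Delta$ be a nonempty family.

**Axiom III.2 (Restricted Shannon–Khinchin axiom)** The function $S\ge0$ satisfies (G1), (G2) and (G4), and is additive for every $c\in\mathcal C$.

**Axiom III.3 (Restricted Faddeev axiom)** The function $S\ge0$ satisfies (F1), (F2), (G1) and (G4), and is additive for every $c\in\mathcal C$.

Including (G1) and (G4) in Axiom III.3 only strengthens our lower bounds. A family is *sufficient* for an axiom if every solution is a positive multiple of $S_q$.

**Definition III.4** A *$\mathcal C$-invariant* is a function $E:\Delta\to\mathbb R$ satisfying (G1), (F2), (G4), $E(1)=0$, and $E(x\circ_i c)=E(x)$ for all $x$, all $i$ and all $c\in\mathcal C$.

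Such an $E$ vanishes on $\mathcal C$, so $S_q+E$ is additive for every member of $\mathcal C$. All our counterexamples for entropy have this form.

In the other direction, write $u\sim v$ if the tuple $u$ can be turned into $v$ by finitely many *moves*. A move is a permutation, a splitting of one entry by a member of $\mathcal C$, or the reversal of such a splitting.

**Lemma III.5** Let $S:\Delta\to\mathbb R$ be symmetric and additive for every member of $\mathcal C$. If $(1)\sim c$, then $S$ is additive for $c$.

*Proof:* Perform the moves from $(1)$ to $c$ inside the $i$-th entry of $x$. Each move changes $S$ by $0$ or by $\pm(x_it)^qS(c')$, where $t$ and $c'\in\mathcal C$ depend only on the move. Hence $S(x\circ_i c)-S(x)=x_i^q\kappa$, with $\kappa$ independent of $x$ and $i$. Taking $x=(1)$ gives $\kappa=S(c)$. ∎

## IV. The restricted Shannon–Khinchin axiom

### A. Uniqueness theorem with two splittings

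**Theorem IV.1** Let $k,l\ge2$ be integers with $\log k/\log l$ irrational. Then $\{U_k,U_l\}$ is sufficient for Axiom III.2. So is the binary family $\{(\frac12,\frac12),(\frac13,\frac23)\}$.

The proof follows Shannon's reduction to uniform distributions. The missing splittings are replaced by a digit-by-digit estimate, in the spirit of the usual proofs of Faddeev's theorem.

*Proof:* Put $F(n)=S(U_n)$. By (G2) and (G4), $F$ is nondecreasing. Splitting all entries of $U_n$ gives
$$F(mn)=F(n)+n^{1-q}F(m),\qquad m\in\{k,l\}.\tag{3}$$
We first show that
$$\frac{F(k)}{\ln_qk}=\frac{F(l)}{\ln_ql}=:\lambda.\tag{4}$$
For $q\ne1$, this follows by computing $F(kl)$ in both orders. For $q=1$, the inequalities $k^a\le l^b<k^{a+1}$ give $aF(k)\le bF(l)\le(a+1)F(k)$, and we let $b\to\infty$. By (G2), $\lambda>0$.

Thus $E=S-\lambda S_q$ is unchanged by both splittings. The sequence $e(n)=E(U_n)$ satisfies $e(1)=0$ and $e(kn)=e(ln)=e(n)$. Since $F$ is nondecreasing,
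$$e(n')\ge e(n)-\lambda(n'-n)n^{-q}\qquad(n\le n').\tag{5}$$
Put $M=\lambda k/(k^q-1)$. We claim that for positive integers with $mk^j<n<(m+1)k^j$,
$$e(m)-Mm^{-q}\le e(n)\le e(m+1)+Mm^{-q}.\tag{6}$$

For $0\le i\le j$, let $n_i=\lfloor n/k^{j-i}\rfloor$ and $n_i'=\lceil n/k^{j-i}\rceil$. Both are at least $mk^i$. The differences $n_{i+1}-kn_i$ and $kn'_i-n'_{i+1}$ lie in $[0,k)$. Hence Eq. (5) gives
$$e(n_{i+1})\ge e(n_i)-\lambda k(mk^{i+1})^{-q},\qquad e(n'_i)\ge e(n'_{i+1})-\lambda k(mk^{i+1})^{-q}.$$
Summing over $i$ proves Eq. (6), since $n_0=m$, $n_0'=m+1$ and $n_j=n_j'=n$.

Now let $m,n\ge1$ be arbitrary. By irrationality, there are $a,j\ge1$ with $mk^j<nl^a<(m+1)k^j$. Since $e(nl^a)=e(n)$, Eq. (6) holds for all $m$ and $n$. Taking $m=k^i\to\infty$ gives $e(n)\ge0$, and taking $m=k^i-1\to\infty$ gives $e(n)\le0$. Hence $e=0$.

Let $x=(n_1/N,\dots,n_d/N)$, where each $n_i$ has the form $k^al^b$ with $a,b\ge0$ and $N=\sum_i n_i$. The two splittings turn $x$ into $U_N$, so $E(x)=0$. Such points are dense in $\Delta_d$, because $k$ and $l$ generate a dense subgroup of $(0,\infty)$. By (G1), $E=0$.

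Finally, $U_3=(\frac13,\frac23)\circ_2U_2$. Additivity for the binary family therefore implies additivity for $U_2$ and $U_3$. ∎

### B. One splitting is never sufficient

Log-periodic perturbations are the usual obstruction for one uniform splitting (see [12]). For a general splitting we use a complex root of a Dirichlet polynomial.

**Theorem IV.2** No family $\{c\}$ is sufficient for Axiom III.2, even if (F2) is added.

*Proof:* If $c$ has only one nonzero entry, additivity for $c$ follows from (F2), (G4) and $S(1)=0$, and the example for $U_2$ serves. So assume that $c$ has at least two nonzero entries, and put $L(s)=\sum_{c_j>0}c_j^s$.

By simultaneous Diophantine approximation, there are $t_\nu\to\infty$ with $c_j^{\mathrm it_\nu}\to1$ for all $c_j>0$. Hence $L(s+\mathrm it_\nu)\to L(s)$ locally uniformly. Since $L$ is nonconstant and $L(1)=1$, Hurwitz's theorem gives $s=\sigma+\mathrm i\tau$ with $L(s)=1$, $\sigma>1/2$ and $\tau\ne0$. Also $1\le L(\sigma)$, so $\sigma\le1$.

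The function $P(x)=\sum_{x_i>0}x_i^s$ is continuous, symmetric, expandable and unchanged by splitting by $c$. On $\Delta_n$ it satisfies $|P(x)|\le n^{1-\sigma}=|P(U_n)|$. Put
$$E=\begin{cases}\max(|P|-1,0)&\text{if }\sigma<1,\\[2pt] \frac12(\ln_q2)(|P|-1)&\text{if }\sigma=1.\end{cases}$$
This is a $\{c\}$-invariant whose maximum on $\Delta_n$ is attained at $U_n$. It is nonzero at $U_2$ in the first case. In the second case it is nonzero at $(x,1-x)$ whenever $\tau\log\frac{x}{1-x}\notin2\pi\mathbb Z$.

It remains to check that $S_q+E\ge0$ when $\sigma=1$. Let $\delta=1-\max_i x_i$. Then $|P(x)|\ge1-2\delta$. All entries other than one largest entry are at most $1/2$, so $S_q(x)\ge\delta\ln_q2\ge -E(x)$.

Thus $S_q+E$ satisfies Axiom III.2 and (F2). It agrees with $S_q$ at $c$, where $S_q(c)>0$, but not everywhere. Hence it is not a multiple of $S_q$. ∎

## V. The restricted Faddeev axiom

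### A. No finite family is sufficient

For a multiplicative subgroup $\Gamma\subset(0,\infty)$, let $\mathcal C_\Gamma$ be the family of all distributions whose nonzero entries lie in $\Gamma$.

**Theorem V.1** Let $\Gamma$ be finitely generated. For every $z\in\Delta\setminus\mathcal C_\Gamma$ there is a $\mathcal C_\Gamma$-invariant $E:\Delta\to[0,1]$ with $E(z)=1$. Consequently, no finite family is sufficient for Axiom III.3.

Splitting by a member of $\mathcal C_\Gamma$ preserves the total mass in each coset of $\Gamma$. The cosets are usually dense, so these masses are discontinuous functions of the distribution. Nevertheless, the relation of having equal masses in all cosets is closed. This is a consequence of the following result.

**Theorem V.2 (see Evertse, Schlickewei and Schmidt [13, Theorem 1.1])** Let $K$ be a field of characteristic zero, let $G\subset K^*$ be a finitely generated subgroup, and let $\alpha_1,\dots,\alpha_n\in K^*$. The equation $\alpha_1y_1+\dots+\alpha_ny_n=1$ has only finitely many solutions in $G^n$ for which no nonempty subsum on the left vanishes.

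We set up the construction in a form that is also used in Section VI. Let $\Gamma\subset(0,\infty)$ be any subgroup, and let $\theta:\Gamma\to K^*$ be an injective homomorphism. For finite tuples of nonnegative numbers, write $u\approx v$ if
$$\sum_{i:\,u_i\in t\Gamma}\theta(u_i/t)=\sum_{j:\,v_j\in t\Gamma}\theta(v_j/t)\qquad\text{for every }t>0.\tag{7}$$
This equivalence relation ignores order and zero entries. It is preserved by concatenation and by multiplication by a nonnegative scalar. Therefore
$$c\in\mathcal C_\Gamma\ \text{ and }\ \sum_{c_j>0}\theta(c_j)=1\quad\Longrightarrow\quad x\circ_i c\approx x.\tag{8}$$

A pair $(u,v)$ with entries in $\Gamma$ is *primitive* if its largest entry is $1$, the sum $\sum_i\theta(u_i)-\sum_j\theta(v_j)$ vanishes, and no nonempty proper subsum vanishes. We call $\theta$ *tame* if, for each choice of the two lengths, the primitive pairs lie in a compact set of pairs satisfying $u\approx v$.

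**Lemma V.3** Let $\theta$ be tame.

1. The relation $\approx$ is closed in every $\Delta_n\times\Delta_m$.
2. Let $Z_0,Z_1\subset\Delta$ be unions of equivalence classes that are disjoint and meet every $\Delta_n$ in closed sets. Then some $E:\Delta\to[0,1]$ satisfies (G1), is constant on classes, and equals $0$ on $Z_0$ and $1$ on $Z_1$.

*Proof:* (1) Suppose that $x\approx y$. In each coset, decompose the vanishing signed sum given by Eq. (7) into minimal vanishing subsums. This partitions the nonzero entries of $(x,y)$ into blocks $(t_bu^b,t_bv^b)$, with $0<t_b\le1$ and $(u^b,v^b)$ primitive.

Consider a convergent sequence of related pairs. Along a subsequence, the positions of the zeros and of the blocks are constant. Along a further subsequence, each $t_b$ converges in $[0,1]$ and, by tameness, each $(u^b,v^b)$ converges to a related pair. Up to order and zeros, the limit is a concatenation of nonnegative multiples of related pairs. Hence it is related.

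(2) By (1), the quotient $Q_n=\Delta_n/{\approx}$ is compact Hausdorff. Appending a zero induces a continuous injection $Q_n\to Q_{n+1}$, so we may regard $Q_n$ as a closed subspace of $Q_{n+1}$. Put $Q_0=\emptyset$.

Suppose that $E$ has been defined continuously on $Q_n$ with the required values. Prescribe the values $0$ and $1$ on the images of $Z_0\cap\Delta_{n+1}$ and $Z_1\cap\Delta_{n+1}$. These images are closed and disjoint, and the prescriptions agree with $E$ on $Q_n$. Tietze's theorem extends the resulting continuous function to $Q_{n+1}$, with values in $[0,1]$. Induction completes the construction. ∎

*Proof of Theorem V.1:* Take $K=\mathbb R$, and let $\theta$ be the inclusion. In a primitive pair, move an entry equal to $1$ to the right-hand side. This gives an equation as in Theorem V.2 with coefficients $\pm1$. There are thus finitely many primitive pairs of given lengths, so $\theta$ is tame.

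The class of $(1)$ is exactly $\mathcal C_\Gamma$. Apply Lemma V.3 with $Z_0=\mathcal C_\Gamma$ and with $Z_1$ the class of $z$. By Eq. (8), the resulting $E$ is a $\mathcal C_\Gamma$-invariant.

Given a finite family $\mathcal C$, let $\Gamma$ be generated by $1/2$ and the nonzero entries of its members. Since $\Gamma$ is countable, there is $z\in\Delta_2\setminus\mathcal C_\Gamma$. Then $S_q+E$ satisfies Axiom III.3. It agrees with $S_q$ at $U_2$ but not at $z$, so it is not a multiple of $S_q$. ∎

**Remark V.4** For $\mathcal C=\{U_2,U_3\}$, Theorem V.1 identifies exactly which values are forced. Consider solutions of Axiom III.3 that agree with $S_q$ at $U_2$ and $U_3$, and let $\Gamma$ be generated by $2$ and $3$. After zeros are removed, every $z\in\mathcal C_\Gamma$ has a common uniform refinement with $(1)$, so $S(z)=S_q(z)$. No other value is forced. By the classical solution of $|2^a-3^b|=1$, the value $S(x,1-x)$ is therefore forced precisely for
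$$x\in\{0,\tfrac19,\tfrac14,\tfrac13,\tfrac12,\tfrac23,\tfrac34,\tfrac89,1\}.$$
Once (G2) is added, all values are forced.

### B. A relation between the two axioms

The unrestricted axioms are equivalent [5]. Their restrictions compare as follows.

**Theorem V.5** The least cardinality of a sufficient family is $2$ for Axiom III.2 and $\aleph_0$ for Axiom III.3.

*Proof:* By Theorems IV.1, IV.2 and V.1, it remains to give a countable sufficient family for Axiom III.3. Take $\mathcal C=\{(\frac1n,1-\frac1n):n\ge2\}$. Induction gives $(1)\sim U_n$ for all $n$. Hence $(\frac an,1-\frac an)\sim U_n\sim(1)$ for integers $0<a<n$. Lemma III.5 and (G1) give additivity for every binary distribution, and Theorem III.1 applies. ∎

## VI. The size of a sufficient set of ratios

For $R\subset(0,1)$, put $\mathcal B_R=\{(r,1-r):r\in R\}$.

### A. Sets of positive measure

**Theorem VI.1** Let $R\subset(0,1)$ be measurable and of positive Lebesgue measure. Every symmetric $S:\Delta\to\mathbb R$ that is additive for all members of $\mathcal B_R$ is additive for every distribution with positive entries. In particular, $\mathcal B_R$ is sufficient for Axiom III.3, even with (G1) omitted.

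The first assertion requires no regularity of $S$. We prove the underlying lemma for vectors, since relative entropy needs the two-dimensional case. All operations on vectors are coordinatewise, and $1$ denotes the all-ones vector.

**Lemma VI.2** Let $R\subset\Omega=(0,1)^d$ be measurable and of positive measure. On tuples with entries in $(0,\infty)^d$, let $\sim$ be generated by permutations and the splittings $u\mapsto(ru,(1-r)u)$, $r\in R$. Then $(1)\sim(x,1-x)$ for every $x\in\Omega$.

*Proof:* We may assume that $R$ is compact. By induction on $j$, the tuples of a given length reachable from $(1)$ in at most $j$ moves form a compact set. Hence $W=\{x\in\Omega:(1)\sim(x,1-x)\}$ is a Borel set, and it contains $R$.

Let $R'\subset R$ be the set of density points of $R$, and fix $r_0\in R'$. Fix $x\in\Omega$ and put $y=1-x$. By Steinhaus's theorem, $\log R'-\log R'$ contains a neighbourhood of $0$. Every positive vector therefore has the form $(r/s)^k$, with $r,s\in R'$ and an integer $k\ge1$. Choose $r,s,k$ so that $a_i=xr^i$ and $b_i=ys^i$ satisfy $a_k/(a_k+b_k)=r_0$.

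For small $\eta\in\mathbb R^d$, consider the $2k+1$ ratios
$$\frac{a_i+\eta}{a_{i-1}+\eta},\qquad\frac{b_i-\eta}{b_{i-1}-\eta}\qquad(1\le i\le k),\qquad\frac{a_k+\eta}{a_k+b_k}.$$
As a function of $\eta$, each is a local diffeomorphism sending $0$ into $R'$. The set $H$ of small $\eta$ for which all the ratios lie in $R$ therefore contains $0$ and has density $1$ at $0$.

Let $\eta\in H$. Split $x+\eta$ into $a_1+\eta$ and $a_0-a_1$, then split $a_1+\eta$, and continue until $a_k+\eta$ is reached. Treat $y-\eta$ in the same way, and then merge $a_k+\eta$ with $b_k-\eta$. The result is
$$(a_0-a_1,\dots,a_{k-1}-a_k,\ b_0-b_1,\dots,b_{k-1}-b_k,\ a_k+b_k),$$
which does not depend on $\eta$. Thus $(x+\eta,y-\eta)\sim(x,y)$ for all $\eta\in H$. It follows that $W$ has density $1$ at every point of $W$ and density $0$ at every point of $\Omega\setminus W$.

We finish with the standard connectedness argument for the density topology. Suppose that $W\ne\Omega$. Translating a small cube from a point of $W$ to a point of $\Omega\setminus W$ gives a closed cube in $\Omega$ of which $W$ occupies exactly one half. By subdivision and translation, such a cube contains a cube of half the side length with the same property. The nested cubes shrink to a point where the density of $W$ is neither $0$ nor $1$. This is a contradiction. ∎

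*Proof of Theorem VI.1:* Apply Lemma VI.2 with $d=1$ repeatedly. It gives $(1)\sim c$ for every $c$ with positive entries, so Lemma III.5 gives the first assertion. Under (F2) and (G4), additivity for $(0,1)$ and $(1,0)$ is automatic. Theorem III.1 then gives the second assertion. ∎

### B. Sharpness on the scale of Hausdorff measures

A *gauge* is a nondecreasing function $h:(0,\infty)\to(0,\infty)$ with $h(0+)=0$. Its Hausdorff measure is denoted by $\mathcal H^h$.

**Theorem VI.3** Let $h$ be a gauge with $h(t)/t\to\infty$ as $t\to0$. There are a compact set $R\subset[\frac14,\frac13]$ with $\mathcal H^h(R)>0$ and a $\mathcal B_R$-invariant $E:\Delta\to[0,1]$ with $E(U_n)=1$ for all $n\ge2$. The function $S_q+E$ satisfies both Axiom III.2 and Axiom III.3 for $\mathcal B_R$, and is not a multiple of $S_q$.

If $h(t)=t\log(1/t)$ near zero, then $R$ has Hausdorff dimension one. The set is supplied by the next lemma. It adapts to the curve $(\log r,\log(1-r))$ the lattice-shifting method that Keleti [14] and Yavicoli [15] use to avoid linear patterns.

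**Lemma VI.4** For such a gauge, there is a compact $R\subset[\frac14,\frac13]$ with $\mathcal H^h(R)>0$ such that the numbers $r$ and $1-r$, for $r\in R$, are multiplicatively independent.

*Proof:* Enumerate all data consisting of an integer $k\ge1$, disjoint open intervals $I_1,\dots,I_k\subset(0,1)$ with rational endpoints, and functions
$$\varphi_i(r)=a_i\log r+b_i\log(1-r),\qquad(a_i,b_i)\in\mathbb Z^2\setminus\{(0,0)\}.$$
We construct measures $\mu_j$ with bounded densities $w_j$, starting with the indicator $w_0$ of $[\frac14,\frac13]$.

At step $j$, take the $j$-th datum. Put $\tau_1=\frac12$ and $\tau_i=0$ for $i>1$, and let $\|\cdot\|$ denote the distance to $\mathbb Z$. For a positive integer $N$, let $g_N=1$ outside the intervals $I_i$. On $I_i$, let
$$g_N(r)=\begin{cases}2k&\text{if }\|N\varphi_i(r)-\tau_i\|\le\frac1{4k},\\0&\text{otherwise.}\end{cases}$$
Each $\varphi_i'$ has at most one zero. A change of variables on the monotone pieces, followed by the Riemann–Lebesgue lemma for bounded periodic functions, gives
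$$\int_Jw_{j-1}g_N\to\int_Jw_{j-1}\qquad(N\to\infty)$$
for every interval $J$. The convergence is uniform in $J$, because the integrands are uniformly bounded.

Choose $\delta_j>0$ such that $2kt\sup w_{j-1}\le h(t)$ for $t\le\delta_j$. Then choose $N$ so large that $w_j=w_{j-1}g_N$ satisfies
$$|\mu_j(J)-\mu_{j-1}(J)|\le2^{-j}\min\{h(\delta_j),\tfrac1{24}\}\quad\text{for all intervals }J.\tag{9}$$
Fix $M\ge1$ with $\mu_0(J)\le Mh(|J|)$ for all $J$. Induction gives
$$\mu_j(J)\le(M+1-2^{-j})h(|J|).$$
Here the choice of $\delta_j$ is used when $|J|\le\delta_j$, and Eq. (9) is used otherwise.

By Eq. (9), the distribution functions converge uniformly. The limit measure $\mu$ has mass at least $1/24$ and satisfies $\mu(J)\le(M+1)h(|J|)$. By the mass distribution principle, its support $R$ has $\mathcal H^h(R)>0$.

At each step, the set $\{g_N>0\}$ is closed in $(0,1)$ and carries all later measures, so it contains $R$. Hence $r_i\in I_i\cap R$ implies $\|N\sum_i\varphi_i(r_i)-\frac12\|\le\frac14$, and so $\sum_i\varphi_i(r_i)\ne0$. Every nontrivial multiplicative relation is thus excluded at some step. ∎

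*Proof of Theorem VI.3:* Take $R$ from Lemma VI.4, and let $\Gamma$ be generated by the numbers $r$ and $1-r$, $r\in R$. Let $K=\mathbb Q(T_r:r\in R)$, with independent indeterminates $T_r$. By multiplicative independence and unique factorization,
$$\theta(r)=T_r,\qquad\theta(1-r)=1-T_r$$
defines an injective homomorphism $\Gamma\to K^*$.

*Step 1: $\theta$ is tame.* A primitive pair with $N$ entries in total gives a minimal vanishing sum
$$\sum_{i=1}^N\pm\prod_r m_{i,r}(T_r)=0.\tag{10}$$
Here each $m_{i,r}(T)$ has the form $T^a(1-T)^b$ with $a,b\in\mathbb Z$, and one of the products equals $1$. For each $r$, partition $\{1,\dots,N\}$ according to the value of $m_{i,r}$. The variable $T_r$ occurs in Eq. (10) exactly when this partition has at least two blocks.

Suppose that one partition, with blocks $P_1,\dots,P_p$ and $p\ge2$, arises from $p-1$ distinct ratios $r_2,\dots,r_p$. Distinct functions $T^a(1-T)^b$ are not proportional. For each $j\ge2$ there is therefore a $\mathbb Q$-linear functional on $\mathbb Q[T,T^{-1},(1-T)^{-1}]$ that sends $m_{i,r_j}$ to $1$ for $i\in P_1$ and to $0$ for $i\in P_j$.

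Apply these functionals to Eq. (10), each in its variable $T_{r_j}$. All terms outside $P_1$ disappear, and the terms in $P_1$ lose a common factor. Thus the subsum over $P_1$ vanishes, contrary to minimality. Each nontrivial partition consequently arises fewer than $N$ times, and at most $N^{N+1}$ variables occur.

Rename the occurring variables $T_1,\dots,T_v$. Apply Theorem V.2 in $\mathbb Q(T_1,\dots,T_v)$ to the group generated by the $T_i$ and $1-T_i$. It leaves only finitely many identities (10) for the given lengths.

Each identity remains valid after substituting $T_{r_i}$ for $T_i$, for any $r_1,\dots,r_v\in R$, distinct or not. It therefore defines a continuous map from the compact set $R^v$ to pairs with $u\approx v$. Finitely many such images cover the primitive pairs, so $\theta$ is tame.

*Step 2: if $x\approx U_m$, then $x$ has at least $m$ nonzero entries.* Every $\theta(\gamma)$ is a positive function when its variables range over $(0,1)$. No nonempty sum of such functions vanishes. By Eq. (7), all nonzero $x_i$ therefore lie in $m^{-1}\Gamma$, and
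$$\sum_{x_i>0}\theta(mx_i)=m.$$
Each summand is bounded by $m$ on the open cube, so it has no negative exponent. It is thus at most $1$, and there are at least $m$ summands.

*Step 3: construction of $E$.* Let $Z_0$ be the class of $(1)$, and let $Z_1$ be the union of the classes of $U_m$, $m\ge2$. By Step 2, these sets are disjoint, and only the classes with $m\le n$ meet $\Delta_n$. Both sets therefore meet every $\Delta_n$ in closed sets. Lemma V.3 and Eq. (8) give the required invariant $E$.

Both $S_q$ and $E$ are nonnegative and maximal at $U_n$, so $S_q+E$ satisfies both axioms. It agrees with $S_q$ on $\mathcal B_R$ but not at $U_2$, so it is not a multiple of $S_q$. ∎

## VII. The restricted Hobson axiom

Let $D$ be a real function of pairs $(A|B)\in\Delta_n\times\Delta_n$, $n\ge1$, where $B$ has positive entries. On this domain $D_q$ is finite for every $q>0$. We use the following conditions, labelled as in [5].

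- (R1) *Continuity*: $D$ is continuous for each $n$.
- (R2) *Symmetry*: $D$ is invariant under simultaneous permutations of $A$ and $B$.
- (R4) *Vanishing*: $D(B|B)=0$.
- (H5) *Monotonicity*: for integers $1\le s\le t$, the function $f(s,t)=D(U_s,0,\dots,0\,|\,U_t)$ is nonincreasing in $s$ and nondecreasing in $t$.

We call $D$ *additive for $(c|d)$* if Eq. (2) holds for all $(A|B)$ and all $i$. Additivity for every pair gives condition (R3) of [5] on this domain. Let $V_k=(1,0,\dots,0)\in\Delta_k$.

**Theorem VII.1** On the above domain, the following statements hold.

1. If $D$ satisfies (R1), (R2), (R4) and (H5), and is additive for the four pairs $(U_k|U_k)$ and $(V_k|U_k)$, $k=2,3$, then $D=\lambda D_q$ with $\lambda\ge0$.
2. For every finite family of pairs, some $D\ge D_q$ satisfies (R1), (R2) and (R4), is additive for the family, and is not a multiple of $D_q$.
3. Let $R\subset(0,1)^2$ be measurable and of positive area. Under (R1) and (R2), additivity for $(r,1-r\,|\,s,1-s)$ for all $(r,s)\in R$ implies additivity for all pairs. This implication fails for some compact $R$ of Hausdorff dimension two, even under (R4), (H5) and nonnegativity.

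*Proof:* (1) Splitting every entry by $(V_k|U_k)$ gives
$$f(1,kt)=f(1,t)+t^{q-1}f(1,k),\qquad k=2,3.$$
This is Eq. (3) with $2-q$ in place of $q$. The argument for Eq. (4) is valid for any real parameter. Since $\ln_{2-q}k=D_q(V_k|U_k)$, it gives $\lambda\ge0$ with $f(1,k)=\lambda D_q(V_k|U_k)$ for $k=2,3$. Hence $G=D-\lambda D_q$ is unchanged by all four splittings.

Put $g(s,t)=f(s,t)+\lambda\ln_q(s/t)$, which is the value of $G$ at $(U_s,0,\dots,0\,|\,U_t)$. Let $\Sigma=\{2^a3^b:a,b\ge0\}$. Then $g(ms,mt)=g(s,t)=g(s,mt)$ for $m\in\Sigma$. For $s\le t$ in $\Sigma$, it follows that
$$g(s,t)=g(s,st)=g(1,t)=g(1,1)=0.$$

For arbitrary $s<t$, let $s_-\le2^js\le s_+$ and $t_-\le2^jt\le t_+$ be the nearest elements of $\Sigma$. Ratios of consecutive elements of $\Sigma$ tend to $1$, because $\log2/\log3$ is irrational. For large $j$ we thus have $s_+\le t_-$, and (H5) gives
$$f(s_+,t_-)\le f(2^js,2^jt)=f(s,t)\le f(s_-,t_+).$$
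Both bounds tend to $-\lambda\ln_q(s/t)$. Together with (R4), this gives $g=0$.

Let $A=(l_i/L)$ and $B=(m_i/M)$, with $l_i\in\Sigma$ and $m_i/l_i\in\Sigma$. The four splittings and a permutation turn $(A|B)$ into $(U_L,0,\dots,0\,|\,U_M)$, so $G(A|B)=0$. Such pairs are dense: approximate $A$ and $B$ with numerators in $\Sigma$, and then multiply all numerators of $B$ by $\prod_i l_i$. By (R1), $G=0$.

(2) Let $\Gamma$ be generated by $1/2$ and all nonzero entries occurring in the family. Take $z\in\Delta_2\setminus\mathcal C_\Gamma$ and $E$ as in Theorem V.1, and put
$$D(A|B)=D_q(A|B)+|E(A)-E(B)|.\tag{11}$$
The added term vanishes on the family and is unchanged by its splittings. Hence $D$ has the required additivity, and (R1), (R2) and (R4) are clear. The added term is $0$ at $(V_2|U_2)$, where $D_q>0$, and is $1$ at $(z|U_2)$. So $D$ is not a multiple of $D_q$.

(3) Regard $(c|d)$ as the tuple of vectors $(c_j,d_j)$. The proof of Lemma III.5 applies with the multiplicative weight $a^qb^{1-q}$. The two-dimensional case of Lemma VI.2 therefore gives additivity for every pair with positive entries. Condition (R1) extends this to pairs in which $c$ has zeros.

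For the counterexample, take a set $R_0$ of Hausdorff dimension one and its invariant $E$ from Theorem VI.3. Then $R=R_0\times R_0$ has dimension two, and the function (11) is additive for the corresponding pairs. It is nonnegative and satisfies (R1), (R2) and (R4).

The added term contributes $1$ to $f(s,t)$ when $s=1<t$, and $0$ otherwise, so (H5) holds. It vanishes at $(r,1-r\,|\,s,1-s)$ for distinct $r,s\in R_0$, but not at $(V_2|U_2)$. Thus $D$ is not a multiple of $D_q$. By (1), it is not additive for all pairs. ∎

## VIII. Conclusions

Maximality is dispensable in the characterization of Tsallis entropy when every splitting is available, but not when only finitely many are. Under the restricted axioms, the least number of splittings is two with maximality and is infinite without it. Hobson's monotonicity plays the same role for relative entropy, where four splittings suffice with it and no finite family suffices without it. We have not determined whether four is the least number.

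In the generalized Faddeev axiom with expandability, additivity may be restricted to any set of ratios of positive Lebesgue measure. Positivity of $\mathcal H^h$ cannot replace this hypothesis for any gauge with $h(t)/t\to\infty$. Since some countable sets are sufficient, size alone does not decide sufficiency among null sets.

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, pp. 379–423 and 623–656, 1948.

[2] A. I. Khinchin, *Mathematical Foundations of Information Theory*. Dover, 1957.

[3] D. K. Faddeev, "On the concept of entropy of a finite probabilistic scheme," *Uspekhi Mat. Nauk*, vol. 11, pp. 227–231, 1956.

[4] H. Suyari, "Generalization of Shannon–Khinchin axioms to nonextensive systems and the uniqueness theorem for the nonextensive entropy," *IEEE Trans. Inform. Theory*, vol. 50, pp. 1783–1787, 2004.

[5] S. Furuichi, "On uniqueness theorems for Tsallis entropy and Tsallis relative entropy," *IEEE Trans. Inform. Theory*, vol. 51, pp. 3638–3645, 2005; arXiv:cond-mat/0410270.

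[6] A. Hobson, "A new theorem of information theory," *J. Stat. Phys.*, vol. 1, pp. 383–391, 1969.

[7] H. Tverberg, "A new derivation of the information function," *Math. Scand.*, vol. 6, pp. 297–298, 1958.

[8] P. M. Lee, "On the axioms of information theory," *Ann. Math. Statist.*, vol. 35, pp. 415–418, 1964.

[9] Z. Daróczy, "Generalized information functions," *Inform. Control*, vol. 16, pp. 36–51, 1970.

[10] S. Jäckle and K. Keller, "Tsallis entropy and generalized Shannon additivity," arXiv:1704.08011, 2017.

[11] T. Leinster, "A short characterization of relative entropy," arXiv:1712.04903, 2017.

[12] C. R. Bom and P. Bessa, "General entropy characterization from uniform refinement at two scales with the aid of Agentic AI," arXiv:2612.34885, 2026.

[13] J.-H. Evertse, H. P. Schlickewei and W. M. Schmidt, "Linear equations in variables which lie in a multiplicative group," *Ann. of Math.*, vol. 155, pp. 807–836, 2002.

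[14] T. Keleti, "Construction of one-dimensional subsets of the reals not containing similar copies of given patterns," *Anal. PDE*, vol. 1, pp. 29–33, 2008.

[15] A. Yavicoli, "Large sets avoiding linear patterns," arXiv:1706.08118, 2017.
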